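# Error Amplification in Plug-and-Play Flow Matching with a Geometric Schedule: Sharp Worst-Case Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia et al. bound the error that an inexact vector field causes in a continuous model of PnP-Flow by an exponential of a Lipschitz constant. They also propose the schedule $1-l_k=\lambda^k$ and an extrapolation step with coefficient $h$. We determine how much the resulting algorithm can amplify errors when no Lipschitz constant is assumed. The reference run uses the exact field, for the independent Gaussian coupling, of an arbitrary prior in a ball of radius $O(\sqrt n)$ in $\mathbb R^n$. The data term is quadratic and suitably bounded, the gradient step sizes are at most $\lambda^k$, and the perturbed run uses the same noise.

If $h<\lambda/2$, the expected logarithm of the amplification after $N$ steps is at most $\frac{N+3}{2}\log n+O(N)$. For $N\le n/\log n$, a discrete prior attains $\frac N2\log n-O(N)$, so the rate $\sqrt n$ per step is optimal. If $\lambda/2<h<1$, the amplification can be superexponential, already in the plane. The supremum over compactly supported priors of the coefficient of $N^2$ in its logarithm is exactly $\frac14\log(\min\{2h,1\}/\lambda)$.

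## 1. Introduction

In image restoration, one estimates an image $x\in\mathbb R^n$ from a noisy linear measurement $\omega$ of $Ax$. Plug-and-play (PnP) methods alternate between a denoiser and a gradient step on a data term such as $f(x)=\frac12\|Ax-\omega\|^2$. PnP-Flow [13] takes its denoiser from a flow matching model and adds fresh noise before each call.

Jia, Huang, Wang, Garcia-Cardona, Bertozzi and Wang [11] study PnP-Flow through a stochastic differential equation. They drive two runs with the same noise, one with the true vector field and one with a learned field. Grönwall's inequality bounds the distance between the runs by the field error times an exponential of a Lipschitz constant $L_u$. They then propose a Lipschitz penalty, a geometric schedule with ratio $\lambda$, and extrapolation with a coefficient $h<1$.

Pixel values are bounded, and the exact field of a compactly supported prior has no Lipschitz constant that is uniform in time (Remark 1). One can still multiply the Lipschitz constants of the individual denoisers. For the factor $\mathcal A_N$ by which $N$ steps amplify errors, this gives
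$$\log\mathcal A_N\le N\log n+N^2\log(1/\lambda)+O(N).\tag{1}$$
We ask how far the error estimate can be improved with no regularity assumption on the prior. We find the optimal coefficients of both $N\log n$ and $N^2$. The first is $1/2$. The second is $\frac14\log\theta_*$, where
$$\theta_*=\max\Big\{1,\ \frac{\min\{2h,1\}}{\lambda}\Big\}.\tag{2}$$

### 1.1. Our Contributions

All results concern the discrete algorithm with the geometric schedule. The reference run uses the exact field for the independent coupling. The prior is compactly supported, the data term is quadratic, and $\gamma_k\le\lambda^k$ (Assumption 2.1).

- **Error Bound without a Lipschitz Constant:** For $h<\lambda/2$, every such problem satisfies $\mathbb E\log\mathcal A_N\le\frac{N+3}2\log n+O(N)$. For every $h<1$, almost surely $\log\mathcal A_N\le\frac{N^2}4\log\theta_*+o(N^2)$. Nothing is assumed about the learned field; see Theorem 3.3.
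- **Optimality in the Dimension:** For $N\le n/\log n$, a discrete prior and a linear data term give $\mathbb E\log\mathcal A_N\ge\frac N2\log n-O(N)$, even without extrapolation; see Theorem 5.2.
- **A Sharp Threshold for Extrapolation:** For $\lambda/2<h<1$ and $1<\theta<\theta_*$, a planar prior gives $\log\mathcal A_N\ge\frac{N^2}4\log\theta-o(N^2)$ with probability as close to one as desired; see Theorem 5.3.

### 1.2. Additional Related Works

Martin et al. [13] prove convergence of bounded PnP-Flow iterates for summable schedules, bounded latent noise and fields that are continuous up to the final time. Hurault [10] proves stationarity results for annealed PnP with exact denoisers and a positive noise floor. Sommerhoff and Moeller [16] analyze the noise-averaged denoiser, and Denker et al. [7] study stability empirically.

For generative samplers, the covariance bound behind (1) is standard; see, e.g., [6]. Lyapunov vectors and realized amplification are studied in [5] and [4]. Le Jan [12] showed that random gradient flows can have a positive Lyapunov exponent in high dimension. We know of no earlier improvement of (1) for arbitrary priors.

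The closest lower bound is due to Attia and Koren [2]. They show that Nesterov's method can amplify perturbations by $e^{\Theta(N)}$ on smooth convex functions, by building an objective that presents a prescribed Hessian at each step. Our examples also prescribe the behavior step by step, but must do so with one prior along a random trajectory.

Our step estimate adapts the descent argument for inertial proximal methods, where the restriction $h<1/2$ is familiar [14]. The proximal nature of posterior means goes back to [9]. The first example uses the frozen phase of Derrida's random energy model [8], whose relevance to empirical scores was shown in [3]. The second is a version of the baker's map.

### 1.3. Organization

Section 2 defines the algorithm and its amplification factor. Section 3 proves the upper bounds. Section 4 constructs a prior that imitates a different prior at each step, and Section 5 uses it for both lower bounds.

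## 2. Preliminaries

### 2.1. Exact Flow Matching Denoisers

Let $\mu$ be a compactly supported prior on $\mathbb R^n$, and let $Z_0\sim\mathcal N(0,I)$ and $Z_1\sim\mu$ be independent. The exact field and its denoiser are
$$u_t(y)=\mathbb E[Z_1-Z_0\mid(1-t)Z_0+tZ_1=y],\qquad D_t=\mathrm{Id}+(1-t)u_t .$$
Thus $D_t$ is the conditional mean of $Z_1$.

Fix $\lambda\in(0,1)$ and put $l_k=1-\lambda^k$. For $k\ge1$, let $\sigma_k=(1-l_k)/l_k$. Then
$$\lambda^k\le\sigma_k\le\frac{\lambda^k}{1-\lambda},\qquad 1\le\frac{\sigma_k}{\sigma_{k+1}}\le\frac2\lambda,\qquad\frac{\sigma_k}{\sigma_{k+1}}\to\frac1\lambda .$$
The rescaled denoiser $m_k(y)=D_{l_k}(l_ky)$ is the mean of the posterior
$$\rho_{k,y}(dx)\propto\exp\big(-\|x-y\|^2/2\sigma_k^2\big)\,\mu(dx).$$
Differentiation gives
$$\nabla m_k(y)=\sigma_k^{-2}\operatorname{Cov}(\rho_{k,y})\succeq0.\tag{3}$$

**Remark 1.** Since $D_t$ is bounded, $u_t=(D_t-\mathrm{Id})/(1-t)$ has Lipschitz constant at least $1/(1-t)$. These fields therefore lie outside the assumptions of [11, Section 4.1], and our lower bounds do not contradict the estimate proved there.

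### 2.2. PnP-Flow with Extrapolation

Fix $h\in[0,1)$ and $x_0\in\mathbb R^n$, and let $\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,I)$ vectors. Since $l_0=0$, the first iterate $x_1$ is the mean of $\mu$. For $k\ge1$, the iteration of [11, Section 5.3] reads
$$\begin{cases}w_k=x_k+h(x_k-x_{k-1}),\\ y_k=w_k-\gamma_k\nabla f(w_k)+\sigma_k\xi_k,\\ x_{k+1}=m_k(y_k).\end{cases}\tag{4}$$
Here $y_k$ is the interpolated point divided by $l_k$. The case $h=0$ is PnP-Flow.

**Assumption 2.1.** For some $R\ge1$, the point $x_0$ and the support of $\mu$ lie in the ball of radius $R\sqrt n$ about the origin. The function $f$ is a polynomial of degree at most two, with $\|\nabla^2f\|\le R$ and $\|\nabla f(0)\|\le R\sqrt n$. The step sizes are deterministic, with $0\le\gamma_k\le\lambda^k$.

The condition on $\gamma_k$ is the one in the convergence statement of [11, Section 5.3].

A *perturbed run* $\tilde x_k,\tilde y_k$ uses the same $x_0$ and the same noise, with
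$$\tilde x_1=x_1+\varepsilon_0,\qquad\tilde x_{k+1}=m_k(\tilde y_k)+\varepsilon_k .$$
A run with any learned field $\tilde u$ has this form, where $\varepsilon_k$ is the value of $(1-l_k)(\tilde u_{l_k}-u_{l_k})$ at the queried point. The *amplification factor* is the random variable
$$\mathcal A_N=\sup_{(\varepsilon_0,\dots,\varepsilon_N)\ne0}\ \frac{\max_{0\le k\le N}\|\tilde x_{k+1}-x_{k+1}\|}{\max_{0\le k\le N}\|\varepsilon_k\|}\ \ge1 .$$
It is the best constant in a pathwise error estimate. The supremum is taken for each realization of the noise, so the errors may depend on the noise.

We write $J_k=\nabla m_k(y_k)$ and $B_k=I-\gamma_k\nabla^2f$, with $J_0=J_{-1}=0$. Note that $\|B_k\|\le1+R$. The bound $\|\nabla m_k\|\le R^2n\lambda^{-2k}$ from (3) yields (1).

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\lambda$, $h$, $R$ and the parameter $\theta$ below.

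## 3. Error and Convergence Analysis without Lipschitz Assumptions

### 3.1. Traces and Step Lengths

A single Jacobian $J_k$ can have norm of order $n$. The key observation is that the trace of a product of *two* consecutive Jacobians obeys the same bound as the trace of one, because both are divergences. Put
$$T_k=\operatorname{tr}J_k,\qquad U_k=\operatorname{tr}(B_kJ_kB_kJ_{k-1})=\|J_k^{1/2}B_kJ_{k-1}^{1/2}\|_F^2 .$$
For $k\ge1$, let $s_k=(x_{k+1}-x_k)/\sigma_k$ and $\bar s_k=(\mathbb E\|s_k\|^2)^{1/2}$. Set $\bar s_0=0$.

**Lemma 3.1.** Under Assumption 2.1, for $k\ge1$,
$$\mathbb ET_k\le\sqrt n\,\bar s_k,\qquad\mathbb EU_k\le(1+R)\sqrt n\,(\bar s_k+\bar s_{k-1}).$$

*Proof.* Stein's identity [17] states that $\mathbb E\operatorname{div}F(\xi)=\mathbb E[\xi\cdot F(\xi)]$ for $\xi\sim\mathcal N(0,I)$ and smooth $F$ with bounded derivative. The point $x_k$ does not depend on $\xi_k$, and
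$$\frac{\partial x_{k+1}}{\partial\xi_k}=\sigma_kJ_k,\qquad\frac{\partial x_{k+1}}{\partial\xi_{k-1}}=(1+h)\sigma_{k-1}J_kB_kJ_{k-1}\quad(k\ge2).$$
Since $B_k$ is deterministic, we obtain
$$\sigma_k\mathbb ET_k=\mathbb E[\xi_k\cdot(x_{k+1}-x_k)],$$
$$(1+h)\sigma_{k-1}\mathbb EU_k=\mathbb E[\xi_{k-1}\cdot B_k(x_{k+1}-x_{k-1})].$$
Apply the Cauchy–Schwarz inequality and $\sigma_k\le\sigma_{k-1}$. Finally, $U_1=0$. ∎

Next we compare the steps with the noise level. We use a parameter $\theta$ such that
$$1\le\theta\le1/\lambda,\qquad\text{and either }\ \theta>2h/\lambda\ \text{ or }\ \theta=1/\lambda.\tag{5}$$

**Lemma 3.2.** Under Assumption 2.1 and (5), $\sum_{k=1}^N\theta^{-2k}\bar s_k^2\le CnN$ for all $N\ge1$.

*Proof.* Let $\alpha_k=\theta^{-k}\bar s_k$. We always have $\|s_k\|\le2R\sqrt n\,\lambda^{-k}$, which settles the case $\theta=1/\lambda$. So assume $\theta>2h/\lambda$.

Write $\rho_k=\rho_{k,y_k}$ and $H_k=\mathrm{KL}(\rho_k\|\mu)\ge0$. The measure $\rho_k$ has mean $x_{k+1}$ and total variance $\sigma_k^2T_k$. It minimizes
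$$\rho\mapsto2\,\mathrm{KL}(\rho\|\mu)+\sigma_k^{-2}\int\|x-y_k\|^2\,d\rho(x),$$
because this functional equals $2\,\mathrm{KL}(\rho\|\rho_k)$ plus a constant. For $k\ge2$, let $\omega_k=\sigma_{k-1}/\sigma_k$. Comparison with $\rho_{k-1}$ gives
$$2H_k+T_k+\frac{\|x_{k+1}-y_k\|^2}{\sigma_k^2}\le2H_{k-1}+\omega_k^2T_{k-1}+\frac{\|x_k-y_k\|^2}{\sigma_k^2}.$$

We have $(y_k-x_k)/\sigma_k=h\omega_ks_{k-1}+g_k$, where $g_k=\xi_k-\gamma_k\nabla f(w_k)/\sigma_k$. Since $\|w_k\|\le3R\sqrt n$ and $\gamma_k\le\sigma_k$, it follows that $\mathbb E\|g_k\|^2\le Cn$. Expanding the square yields
$$\|s_k\|^2\le2s_k\cdot(h\omega_ks_{k-1}+g_k)+\omega_k^2T_{k-1}+2(H_{k-1}-H_k).$$

Choose $k_0\ge1$ and $\beta<1$ such that $2h\omega_k/\theta\le\beta$ for $k>k_0$. Take expectations, multiply by $\theta^{-2k}$, and bound $\mathbb ET_{k-1}$ by Lemma 3.1. For $k>k_0$, this gives
$$\alpha_k^2\le\beta\alpha_k\alpha_{k-1}+C\sqrt n(\alpha_k+\alpha_{k-1})+2\theta^{-2k}\mathbb E(H_{k-1}-H_k).$$
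The weights $\theta^{-2k}\le1$ are nonincreasing, so the last terms sum to at most $2\mathbb EH_{k_0}$. Comparing $\rho_{k_0}$ with $\mu$ gives $\mathbb EH_{k_0}\le Cn$. Also $\alpha_k^2\le Cn$ for $k\le k_0$. Hence $S=\sum_{k\le N}\alpha_k^2$ satisfies
$$S\le\beta S+C\sqrt{nNS}+Cn,$$
and so $S\le CnN$. ∎

### 3.2. Error Estimation

**Theorem 3.3.** Under Assumption 2.1 and (5), for all $N\ge1$,
$$\mathbb E\big[\mathcal A_N^{2/N}\big]\le Cn^{1+3/N}\theta^{N/2},\qquad\mathbb E\log\mathcal A_N\le\frac{N+3}2\log n+\frac{N^2}4\log\theta+CN.\tag{6}$$
If $h<\lambda/2$, one may take $\theta=1$. For every $h\in[0,1)$,
$$\limsup_{N\to\infty}N^{-2}\log\mathcal A_N\le\tfrac14\log\theta_*\quad\text{almost surely.}\tag{7}$$

*Proof.* Put $Q_k=1+U_k+T_k+T_{k-1}$ and $P_k=\prod_{j=1}^kQ_j^{1/2}$. We first prove the pathwise bound
$$\mathcal A_N\le C^Nn^{3/2}P_N.\tag{8}$$

Let $\varrho=\lambda^{2N}/(2R\sqrt n)$ and $1\le k\le N$. If $\|y-y_k\|\le\varrho$, then $|x\cdot(y-y_k)|/\sigma_k^2\le1/2$ on the support of $\mu$. The density of $\rho_{k,y}$ with respect to $\rho_{k,y_k}$ is therefore at most $3$. A variance is the minimal mean squared deviation from a constant, so (3) gives $0\preceq\nabla m_k(y)\preceq3J_k$. Integrating along a segment, we obtain
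$$m_k(y)-m_k(y_k)=J_k^{1/2}MJ_k^{1/2}(y-y_k)\quad\text{for some }M\text{ with }\|M\|\le3.\tag{9}$$

Consider a perturbed run. Write $\varepsilon=\max_k\|\varepsilon_k\|$, $\delta_k=\tilde x_k-x_k$, and
$$v_k=\tilde y_k-y_k=B_k\big((1+h)\delta_k-h\delta_{k-1}\big).$$
Let $p_k=\|J_k^{1/2}v_k\|$, with $p_0=p_{-1}=0$. Suppose that $\|v_j\|\le\varrho$ for $j\le k$. Substituting (9) for $\delta_k$ and $\delta_{k-1}$ gives
$$\begin{aligned}p_k&\le C_1\big(\sqrt{U_k}\,p_{k-1}+\sqrt{T_kT_{k-2}}\,p_{k-2}+\sqrt{T_k}\,\varepsilon\big)\\&\le C_1\big(\sqrt{Q_k}\,p_{k-1}+\sqrt{Q_kQ_{k-1}}\,p_{k-2}+\sqrt{Q_k}\,\varepsilon\big),\end{aligned}$$
where $C_1=6(1+R)$. By induction, $p_k\le(3C_1)^kP_k\varepsilon$.

By (9) again, $\|\delta_{k+1}\|\le3\sqrt{T_k}\,p_k+\varepsilon$, and $\sqrt{T_k}\le R\sqrt n\,\lambda^{-k}$. Hence, for a suitable constant $C_2$,
$$\|\delta_{k+1}\|,\ \|v_{k+1}\|\le\Gamma\varepsilon,\qquad\Gamma=C_2^N\sqrt n\,P_N .$$
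The same bounds hold for $\delta_1$ and $v_1$.

If $\Gamma\varepsilon\le\varrho$, the assumption on the $v_j$ propagates, and $\|\delta_{k+1}\|\le\Gamma\varepsilon$ for all $k\le N$. Otherwise, the boundedness of $m_k$ gives
$$\|\delta_{k+1}\|\le2R\sqrt n+\varepsilon\le\big(2R\sqrt n\,\Gamma/\varrho+1\big)\varepsilon .$$
This proves (8).

Lemmas 3.1 and 3.2 and the Cauchy–Schwarz inequality give $N^{-1}\sum_{k\le N}\theta^{-k}\mathbb EQ_k\le Cn$. By the inequality of arithmetic and geometric means,
$$\mathbb EP_N^{2/N}\le\theta^{(N+1)/2}\,\frac1N\sum_{k=1}^N\theta^{-k}\mathbb EQ_k\le Cn\theta^{N/2}.$$
Together with (8), this is the first bound in (6). Jensen's inequality gives the second.

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\mathcal A_N^{2/N}\le N^2n^4\theta^{N/2}$ for all large $N$. Take $\theta=\theta_*$ if $\theta_*=1/\lambda$, and otherwise let $\theta\downarrow\theta_*$ along a sequence. This proves (7). ∎

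### 3.3. Convergence

The step estimate also gives convergence without any regularity of the field at $t=1$.

**Corollary 3.4.** Under Assumption 2.1, if $h<1/2$, then $\mathbb E\sum_k\|x_{k+1}-x_k\|<\infty$. In particular, the iterates converge almost surely.

*Proof.* Choose $\theta$ with $\max\{\lambda,2h\}<\lambda\theta<1$. Lemma 3.2 gives $\mathbb E\|x_{k+1}-x_k\|\le C\sqrt{nk}\,(\lambda\theta)^k$, which is summable. ∎

## 4. A Prior That Changes at Every Step

We place small clusters along a line and let the iteration visit them in order. At step $k$, it effectively sees only the $k$th cluster. Throughout, $e_1$ is the first coordinate vector.

**Lemma 4.1.** Let $q\in[\lambda,1)$ and $q\le t<(1+q)/2$. There are $c_0,c>0$, depending only on $\lambda,q,t$, with the following property.

Let $\ell\ge1$ and $a_k=\ell q^ke_1$. For $k\ge1$, let $\nu_k$ be a probability measure on the ball of radius $c_0\ell q^k$ about the origin. Let $\bar m_k$ be the posterior mean for the prior $\nu_k$ at noise level $\sigma_k$. Then there is a prior $\mu$ with mean $a_1$, supported in the ball of radius $3\ell$, such that for all $k\ge1$ and $\|Y\|\le c_0\ell q^k$,
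$$\|m_k(ta_k+Y)-a_{k+1}-\bar m_k(Y)\|\le\sigma_k\Delta_k,$$
$$\|\nabla m_k(ta_k+Y)-\nabla\bar m_k(Y)\|\le\Delta_k,$$
where
$$\Delta_k=144\,\ell^2(2/\lambda^2)^k\exp\big(-c\ell^2(q/\lambda)^{2k}\big).$$
If every $\nu_k$ is discrete, so is $\mu$.

*Proof.* Reweight $\nu_k(dX)$ by $\exp(-X\cdot(ta_k-a_{k+1})/\sigma_k^2)$, normalize, and translate by $a_{k+1}$. Call the result $\mu_k$. The weight cancels the cross term in the Gaussian likelihood. Hence the posterior of $\mu_k$ at $ta_k+Y$ is the translate by $a_{k+1}$ of the posterior of $\nu_k$ at $Y$.

Define
$$\mu=\tfrac12\delta_b+\sum_{j\ge1}2^{-j-1}\mu_j,\qquad b=2a_1-\sum_{j\ge1}2^{-j}\int x\,d\mu_j ,$$
where $\delta_b$ is the point mass at $b$. The mean of $\mu$ is $a_1$. If $c_0\le\min\{q,1-q\}$, each $\mu_j$ lies in the ball of radius $\ell q$. Thus $\|b\|\le3\ell$ and $e_1\cdot b\ge\ell q$.

Fix $k$ and $y=ta_k+Y$, and measure lengths in units of $\ell q^k$.

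- The support of $\mu_k$ is within distance $t-q+2c_0$ of $y$.
- The point $b$ and the supports of $\mu_j$ for $j<k$ have first coordinate at least $1-c_0/q$.
- The supports of $\mu_j$ for $j>k$ have first coordinate at most $q^2+c_0$.

We have $t-q<\min\{1-t,t-q^2\}$. For small $c_0$, every point of another component is therefore farther from $y$, by at least $c_0$ units, than every point of $\mu_k$. The posterior weight $\pi$ of the other components satisfies
$$\pi\le2^{k+1}\exp\big(-c_0^2\ell^2q^{2k}/2\sigma_k^2\big).$$

Their presence changes the posterior mean by at most $6\ell\pi$. A mixture of two measures with covariances $\Sigma_1,\Sigma_2$ and difference of means $d$ has covariance
$$(1-\pi)\Sigma_1+\pi\Sigma_2+\pi(1-\pi)dd^\top .$$
So the posterior covariance changes by at most $2(6\ell)^2\pi$ in operator norm. Now use (3) and the bounds on $\sigma_k$. ∎

In both examples, $f$ is linear, $x_0=a_0$, and
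$$(1+h)a_k-ha_{k-1}-\gamma_k\nabla f=ta_k\qquad(k\ge1).\tag{10}$$
Put $X_k=x_k-a_k$ and $Y_k=y_k-ta_k$. Then
$$X_0=X_1=0,\qquad Y_k=(1+h)X_k-hX_{k-1}+\sigma_k\xi_k.\tag{11}$$
Whenever $\|Y_k\|\le c_0\ell q^k$, the lemma gives
$$\|X_{k+1}-\bar m_k(Y_k)\|\le\sigma_k\Delta_k,\qquad\|J_k-\nabla\bar m_k(Y_k)\|\le\Delta_k.\tag{12}$$

Each example uses a single error $\varepsilon_{K-1}=\varepsilon e_1$ at a fixed step. From now on, $\delta_k$ denotes the derivative of $\tilde x_k$ at $\varepsilon=0$. It satisfies
$$\delta_{K-1}=0,\quad\delta_K=e_1,\quad v_k=(1+h)\delta_k-h\delta_{k-1},\quad\delta_{k+1}=J_kv_k.\tag{13}$$
Moreover, $\mathcal A_N\ge\|\delta_k\|$ for $K\le k\le N+1$.

## 5. Lower Bounds for Error Amplification

### 5.1. Dependence on the Dimension

Consider a random codebook of exponential size. In its frozen phase, the posterior is shared mostly among a few codewords at mutual distance of order $\sqrt n$. Its covariance then stretches a fixed direction by a factor of order $\sqrt n$.

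We use two classical facts.

- Anderson's inequality [1]: for a centered Gaussian vector $Z$ and any $u$ and $r$, $\mathbb P(\|Z+u\|\le r)\le\mathbb P(\|Z\|\le r)$.
- Rényi's representation [15]: if $\Lambda_1>\dots>\Lambda_M$ are the order statistics of independent standard exponential variables, then $i(\Lambda_i-\Lambda_{i+1})$, $i<M$, are independent standard exponential variables.

**Lemma 5.1.** Let $n$ exceed a sufficiently large absolute constant, let $M=\lceil e^n\rceil$, and let $g_1,\dots,g_M$ be independent $\mathcal N(0,I_n)$ vectors. Fix $y,u\in\mathbb R^n$ and a unit vector $v$ with
$$\|y\|\le B\sqrt n,\qquad\operatorname{dist}(y,\mathbb Rv)\ge6\sqrt n .$$
Let $\Sigma$ be the covariance of the points $g_i$ under the weights $p_i\propto e^{g_i\cdot y}$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le3e^{-n}$ such that
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\log^+\frac{\sqrt n}{\|\Sigma v+u\|}\Big]\le C_B,$$
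where $C_B$ depends only on $B$.

*Proof.* Write $\hat y=y/\|y\|$ and $v=\cos\phi\,\hat y+\sin\phi\,v'$, where $v'\perp y$ is a unit vector and $\sin\phi\ge6/B$. Decompose orthogonally $g_i=\zeta_i\hat y+\chi_iv'+g_i'$. Relabel so that $\zeta_1>\zeta_2>\cdots$. The $\chi_i$ and $g_i'$ remain independent standard Gaussians, independent of $\zeta$. The weights depend only on $\zeta$.

Let $b_i=g_i\cdot v-\sum_jp_j\,g_j\cdot v$, so that $\Sigma v=\sum_ip_ib_ig_i$. Given $(\zeta,\chi)$, the component of $\Sigma v$ orthogonal to $y$ and $v$ has law $\mathcal N(0,\tau^2I_{n-2})$, where
$$\tau^2=\sum_ip_i^2b_i^2\ge p_1^2b_1^2 .$$
Given $\zeta$, the variable $b_1$ is Gaussian with standard deviation at least $p_2\sin\phi$.

For standard Gaussians $Z\in\mathbb R^{n-2}$ and $\chi\in\mathbb R$, both $\mathbb E\log^+(\sqrt n/\|Z\|)$ and $\mathbb E\log^+(1/|\chi|)$ are bounded by absolute constants. Two applications of Anderson's inequality therefore give
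$$\mathbb E\Big[\log^+\frac{\sqrt n}{\|\Sigma v+u\|}\,\Big|\,\zeta\Big]\le C+\log B+\log\frac1{p_1p_2}.\tag{14}$$

Let $\mathcal E=\{\sqrt n\le\zeta_2\le\zeta_1\le2\sqrt n\}$ and $p=\mathbb P(\mathcal N(0,1)\ge\sqrt n)\ge ce^{-n/2}/\sqrt n$. For large $n$,
$$\mathbb P(\mathcal E^c)\le Me^{-2n}+M(1-p)^{M-1}\le3e^{-n}.$$

The function $\Lambda(s)=-\log\mathbb P(\mathcal N(0,1)>s)$ is convex, and $s\le\Lambda'(s)\le s+1/s$ for $s>0$. By Rényi's representation, $E_i=i(\Lambda(\zeta_i)-\Lambda(\zeta_{i+1}))$ are independent standard exponentials. On $\mathcal E$, we have $\Lambda'\le3\sqrt n$ on $(-\infty,\zeta_1]$ and $\Lambda'\ge\sqrt n$ on $[\zeta_2,\zeta_1]$. Since $6\sqrt n\le\|y\|\le B\sqrt n$, it follows that
$$\frac{p_i}{p_1}\le\exp\Big(-2\sum_{j<i}\frac{E_j}j\Big),\qquad\log\frac{p_1}{p_2}\le BE_1\qquad\text{on }\mathcal E .$$
The exponential has mean $\prod_{j<i}\frac j{j+2}=\frac2{i(i+1)}$. Summing over $i$ gives $\mathbb E[\mathbf 1_{\mathcal E}/p_1]\le2$. Hence
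$$\mathbb E\big[\mathbf 1_{\mathcal E}\log(1/(p_1p_2))\big]\le4+B,$$
and (14) completes the proof. ∎

**Theorem 5.2.** Let $\lambda\in(0,1)$ and $h\in[0,1)$. There are $R$ and $C$, depending only on $\lambda$ and $h$, such that the following holds for $n\ge2$ and $1\le N\le n/\log n$. Some problem satisfying Assumption 2.1, with a discrete prior, a linear $f$ and $\gamma_k=\lambda^k$, has
$$\mathbb E\log^+\frac{n^{N/2}}{\mathcal A_N}\le CN.\tag{15}$$
Consequently, $\mathbb E\log\mathcal A_N\ge\frac N2\log n-CN$. For each $\eta\in(0,1)$, we also have $\mathcal A_N\ge(e^{-C/\eta}\sqrt n)^N$ with probability at least $1-\eta$.

*Proof.* Since $\mathcal A_N\ge1$, we may assume that $n$ is large. Constants in this proof depend only on $\lambda$ and $h$.

*Step 1: Construction.* Take $q=t=\lambda$ and $\ell=L\sqrt n$, where $L$ is a large constant. The choice
$$f(x)=(1+h-h/\lambda-\lambda)\,\ell\,e_1\cdot x$$
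gives (10).

Draw independent standard Gaussian vectors $g_{k,i}$ for $k\le N$ and $i\le\lceil e^n\rceil$, independently of the noise. Let $\nu_k$ have atoms $12\sigma_kg_{k,i}$, with weights proportional to $\exp(72\|g_{k,i}\|^2)$. For $k>N$, let $\nu_k$ be the point mass at $0$. For $k\le N$, the posterior weights at $Y$ are proportional to $\exp(12\,g_{k,i}\cdot Y/\sigma_k)$. In the notation of Lemma 5.1,
$$\nabla\bar m_k(Y)=144\,\Sigma\quad\text{with }y=12Y/\sigma_k.\tag{16}$$

Let $\mathcal G$ be the event that all $\|g_{k,i}\|\le4\sqrt n$. The bound $\mathbb P(\|g\|>\sqrt n+s)\le e^{-s^2/2}$ gives $\mathbb P(\mathcal G^c)\le e^{-n}$. On $\mathcal G$, for large $L$, Lemma 4.1 supplies a prior with $\Delta_k\le e^{-7n}$ for all $k\le N$. Assumption 2.1 holds with $R=3L/\lambda$.

*Step 2: Comparison with an ideal run.* Define $\bar X_k,\bar Y_k$ by (11) and $\bar X_{k+1}=\bar m_k(\bar Y_k)$. Let $\bar J_k=\nabla\bar m_k(\bar Y_k)$. Take $K=1$, and define $\bar\delta_k,\bar v_k$ by (13) with $\bar J_k$ in place of $J_k$.

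Assume $\mathcal G$ and $\|\xi_k\|\le2\sqrt n$ for $k\le N$. By (11), (12) and induction, both runs satisfy
$$\|X_{k+1}\|\le49\sqrt n\,\sigma_k,\qquad\|Y_k\|\le C\sqrt n\,\sigma_k.\tag{17}$$
Here $C$ is independent of $L$, so (12) applies at every step when $L$ is large.

We have $\|\nabla\bar m_k\|\le Cn$. The second derivative of $\bar m_k$ is $\sigma_k^{-4}$ times the third central moment of the posterior, so its norm is at most $Cn^{3/2}/\sigma_k$. For large $n$, induction gives
$$\|Y_k-\bar Y_k\|\le\sigma_kn^{2k}e^{-7n},\qquad\|J_k-\bar J_k\|\le n^{2N+2}e^{-7n}\le1 .$$
The matrices that advance $(\delta_k,\delta_{k-1})$ and $(\bar\delta_k,\bar\delta_{k-1})$ thus have norm at most $Cn$. Telescoping their products and using $n^N\le e^n$, we obtain
$$\|\delta_k-\bar\delta_k\|\le n^{4N+3}e^{-7n}\le1\qquad(k\le N+1).\tag{18}$$

*Step 3: Growth of the ideal run.* The vectors $\bar v_k$ and $\bar\delta_k$ depend only on codebooks and noise with indices below $k$. Also,
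$$\bar v_{k+1}=(1+h)\bar J_k\bar v_k-h\bar\delta_k .$$
Condition on those variables and on $\xi_k$. We apply Lemma 5.1 to the $k$th codebook, with
$$y=\frac{12\bar Y_k}{\sigma_k},\qquad v=\frac{\bar v_k}{\|\bar v_k\|},\qquad u=-\frac{h\bar\delta_k}{144(1+h)\|\bar v_k\|}.$$
By (16), $\|\bar v_{k+1}\|\ge\|\Sigma v+u\|\,\|\bar v_k\|$.

By (17), the hypothesis $\|y\|\le B\sqrt n$ holds with a constant $B$, except with probability $e^{-cn}$. By Anderson's inequality for $\xi_k$, the other hypothesis fails with probability at most $\mathbb P(\chi^2_{n-1}<n/4)\le e^{-cn}$. The lemma also shows inductively that $\bar v_k\ne0$ almost surely, as long as no exceptional event has occurred.

There is therefore an event $\Omega\subset\mathcal G$, with $\mathbb P(\Omega^c)\le CNe^{-cn}$, on which (18) holds and for which
$$\mathbb E[\mathbf 1_\Omega Z]\le CN,\qquad Z=\sum_{k=1}^N\log^+\frac{\sqrt n\,\|\bar v_k\|}{\|\bar v_{k+1}\|}.$$
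On $\Omega$,
$$n^{N/2}e^{-Z}\le\|\bar v_{N+1}\|\le3(\mathcal A_N+1)\le6\mathcal A_N .$$
On $\mathcal G\setminus\Omega$, the integrand in (15) is at most $\frac N2\log n$. Hence its integral over $\mathcal G$, with respect to both the codebooks and the noise, is at most $CN$.

Since $\mathbb P(\mathcal G)\ge1/2$, some fixed choice of codebooks in $\mathcal G$ satisfies (15). The bound on $\mathbb E\log\mathcal A_N$ is immediate, and the probability bound follows from Markov's inequality. ∎

Thus, for $h<\lambda/2$ and $N\le n/\log n$, the worst-case value of $\mathbb E\log\mathcal A_N$ is $\frac N2\log n+O(N+\log n)$ for every sufficiently large fixed $R$.

### 5.2. Dependence on the Extrapolation Step

When $h>\lambda/2$, extrapolation alone can carry the iterate between clusters whose spacing shrinks more slowly than the noise. Relative to the noise, the clusters can then grow exponentially. We use this room to stretch the state at even steps and to translate it back, by a locally constant amount, at odd steps.

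**Theorem 5.3.** Let $\lambda/2<h<1$, $1<\theta<\theta_*$, $\eta\in(0,1)$ and $n\ge2$. There are a compactly supported prior on $\mathbb R^n$ and a point $x_0$ such that, with $f=0$,
$$\mathbb P\Big(\liminf_{N\to\infty}N^{-2}\log\mathcal A_N\ge\tfrac14\log\theta\Big)\ge1-\eta .$$
In particular, the constant in (7) cannot be lowered.

*Proof.* It suffices to treat $n=2$, since the denoiser of a prior supported in a coordinate plane ignores the other coordinates.

Increasing $\theta$ if necessary, assume that $q=\lambda\theta$ satisfies
$$\max\{\lambda,h\}<q<\min\{2h,1\}.$$
Then (10) holds with $t=1-(h/q)(1-q)$. Since $1/2<h/q<1$, we have $q<t<(1+q)/2$.

*Step 1: Construction.* We will choose a large $\ell$ and then a large even integer $K$. Put
$$r_k=\frac{\sigma_k\theta^k}k,\qquad S_k=\frac{\theta^k}{k^7},\qquad g_k=k^5\sigma_k,\qquad\kappa=\frac h{(1+h)^2}.$$
For odd $k$, let $d_k=(1,(-1)^{(k-1)/2})$. Thus $d_k\cdot e_1=1$ and $d_k\cdot d_{k+2}=0$. Define $\nu_k$ as follows.

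(i) For $k<K$, it is the point mass at $0$.

(ii) For even $k\ge K$, it is the law of $ze_1$, where $z\in[-r_k,r_k]$ has density proportional to $\exp((1-S_k^{-1})z^2/2\sigma_k^2)$. Then
$$\bar m_k(Y)=F_k(e_1\cdot Y)\,e_1,$$
where $F_k(s)$ is the mean of $\mathcal N(S_ks,S_k\sigma_k^2)$ conditioned on $[-r_k,r_k]$.

(iii) For odd $k>K$, it is the law of $zd_k$, where $z\in g_k\mathbb Z\cap[-r_k,r_k]$ has weights proportional to $\exp((2-\kappa^{-1})z^2/2\sigma_k^2)$. Then
$$\bar m_k(Y)=G_k(d_k\cdot Y)\,d_k,$$
where $G_k(s)$ is the mean of these lattice points under weights proportional to $\exp(-(z-\kappa s)^2/2\kappa\sigma_k^2)$.

Each $\nu_k$ lies in a ball of radius $Cq^k$, with $C$ independent of $\ell$ and $K$. For large $\ell$, Lemma 4.1 therefore applies and gives $\Delta_k\le e^{-k^2}$ for all $k\ge1$.

The event $\Omega_1=\{\|\xi_k\|\le k\sqrt\ell\text{ for all }k\ge1\}$ has probability at least $1-4/\ell$. On $\Omega_1$, induction with (11) and (12) gives
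$$\|X_{k+1}\|\le Cq^k,\qquad\|Y_k\|\le C\sqrt\ell\,q^k\le c_0\ell q^k$$
for large $\ell$. So (12) holds at every step. Fix such an $\ell\ge8/\eta$. Implicit constants below may depend on $\ell$, but not on $K$.

*Step 2: The two denoisers.* By (3), $\sigma_k^2F_k'(s)$ is the variance of the conditioned Gaussian in (ii). Since $r_k/(\sigma_k\sqrt{S_k})\to\infty$, for large $k$ we have
$$F_k'(s)\ge S_k/2\qquad\text{if }|s|\le\frac{r_k}{2S_k}=\frac{k^6\sigma_k}2.\tag{19}$$

For odd $k$, suppose that
$$|\kappa s|\le r_k-g_k,\qquad\operatorname{dist}\big(\kappa s,\ g_k(\mathbb Z+\tfrac12)\big)\ge\sigma_kk^{-2}.\tag{20}$$
The lattice point $z_0$ nearest to $\kappa s$ then belongs to $[-r_k,r_k]$. Every other lattice point $z$ satisfies
$$(z-\kappa s)^2-(z_0-\kappa s)^2\ge2g_k\sigma_kk^{-2}=2k^3\sigma_k^2 .$$
There are at most $3\theta^k$ atoms, so the posterior mass outside $z_0$ is at most $3\theta^ke^{-k^3/\kappa}$. For large $k$, it follows that
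$$|G_k(s)-\kappa s|\le g_k,\qquad0\le G_k'(s)\le\tfrac12e^{-k^2}.\tag{21}$$

Let $\Omega_2$ be the event that $s=d_k\cdot Y_k$ satisfies the second condition in (20) for all odd $k>K$. Given the past, $\kappa\,d_k\cdot Y_k$ is Gaussian with standard deviation $\sqrt2\kappa\sigma_k$. The forbidden intervals have length $2\sigma_kk^{-2}$ and spacing $k^5\sigma_k$, so their total probability is $O(k^{-2})$. Hence $\mathbb P(\Omega_2^c)\le\eta/2$ for large $K$. From now on, we work on $\Omega_1\cap\Omega_2$.

*Step 3: The state returns to the stretching region.* We claim that
$$|e_1\cdot Y_k|\le Ck^5\sigma_k\qquad\text{for all even }k\ge K.\tag{22}$$
For $k=K$, this follows from (i), (11) and (12).

Let $k\ge K$ be even, and write $F=F_k(e_1\cdot Y_k)\in[-r_k,r_k]$. By (12), $X_{k+1}=Fe_1+O(\sigma_k)$, and $X_k$ is within $O(\sigma_k)$ of the line $\mathbb Rd_{k-1}$. Since $d_{k+1}\perp d_{k-1}$,
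$$s:=d_{k+1}\cdot Y_{k+1}=(1+h)F+O(k\sigma_k).$$
Therefore $|\kappa s|\le hr_k+O(k\sigma_k)$. As $r_{k+1}/r_k\to q>h$, the first condition in (20) holds at step $k+1$ when $K$ is large. So (21) applies, and
$$e_1\cdot X_{k+2}=\frac h{1+h}F+O(k^5\sigma_k).$$
The leading terms now cancel:
$$e_1\cdot Y_{k+2}=(1+h)\,e_1\cdot X_{k+2}-hF+O(k\sigma_k)=O(k^5\sigma_k).$$
This proves (22).

For large $K$, (22) puts every even step in the range of (19). Together with (12) and (21), we obtain for $k\ge K$
$$\begin{aligned}&\|J_k-A_ke_1e_1^\top\|\le e^{-k^2}\ \text{ for some }A_k\ge S_k/2&&(k\text{ even}),\\&\|J_k\|\le2e^{-k^2}&&(k\text{ odd}).\end{aligned}\tag{23}$$

*Step 4: The perturbation survives the odd steps.* Consider (13). We show that, for even $k\ge K$,
$$\|\delta_k\|\le\|\delta_{k+1}\|\le2|e_1\cdot\delta_{k+1}|.\tag{24}$$
For $k=K$, this follows from $v_K=(1+h)e_1$ and (23).

If (24) holds at $k$, then (23) gives $\|\delta_{k+2}\|\le6e^{-k^2}\|\delta_{k+1}\|$. For large $K$, the vector $v_{k+2}=(1+h)\delta_{k+2}-h\delta_{k+1}$ thus satisfies
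$$\|v_{k+2}\|\le\|\delta_{k+1}\|,\qquad|e_1\cdot v_{k+2}|\ge\tfrac h3\|\delta_{k+1}\| .$$
By (23), $\delta_{k+3}$ is a multiple of $e_1$ of length at least $\frac h6S_{k+2}\|\delta_{k+1}\|$, plus a vector of length at most $e^{-k^2}\|\delta_{k+1}\|$. This gives (24) at $k+2$, and
$$\|\delta_{k+3}\|\ge\tfrac h7S_{k+2}\|\delta_{k+1}\| .$$

Multiplying these inequalities, we conclude that, as $N\to\infty$,
$$\log\mathcal A_N\ge\sum_{\substack{K<k\le N\\k\text{ even}}}\log\frac{h\theta^k}{7k^7}=\frac{N^2}4\log\theta-O(N\log N).$$
This holds on $\Omega_1\cap\Omega_2$, which has probability at least $1-\eta$. ∎

**Remark 2.** Extrapolation is the cause of this growth. For the same prior and any coefficient below $\lambda/2$, Theorem 3.3 gives $\mathbb E\log\mathcal A_N=O(N)$. For $\lambda/2<h<1/2$, the exact iterates still converge by Corollary 3.4. Thus superexponential amplification can occur in a range of $h$ where the iteration converges for every compactly supported prior.

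**Remark 3.** The experiments in [11] use $\lambda=0.965$, for which the threshold is $0.4825$. Their choices $h=0.3$ and $h=0.5$ lie on opposite sides of it. Our result is an asymptotic worst-case statement and makes no prediction about those experiments.

## 6. Conclusion

For PnP-Flow with a geometric schedule, the exact field of a compactly supported prior admits a pathwise error estimate with no Lipschitz constant. Under Assumption 2.1 and for $h<\lambda/2$, the optimal amplification rate is of order $\sqrt n$ per step. For $\lambda/2<h<1$ and $n\ge2$, the optimal coefficient of $N^2$ in $\log\mathcal A_N$ is $\frac14\log(\min\{2h,1\}/\lambda)$.

The results have several limitations. The upper bound uses the independent Gaussian coupling and a data term with constant Hessian. The two lower bounds use different, specially constructed priors. They are attained by very small errors, as they must be when the denoiser is bounded.

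Two cases remain open: the precise growth at $h=\lambda/2$, where we prove only $\log\mathcal A_N=o(N^2)$, and the optimal dependence on the dimension when $N$ is much larger than $n/\log n$.

## References

[1] T. W. Anderson, *The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities*, Proc. Amer. Math. Soc. 6 (1955).

[2] A. Attia and T. Koren, *Algorithmic instabilities of accelerated gradient descent*, NeurIPS, 2021; arXiv:2102.02167.

[3] G. Biroli, T. Bonnaire, V. De Bortoli and M. Mézard, *Dynamical regimes of diffusion models*, Nat. Commun. 15 (2024).

[4] N. Brosse and A. S. Dalalyan, *Universal local error and realized amplification for the first-order EDM predictor*, arXiv:2610.10190.

[5] N. Chandramoorthy and A. de Clercq, *When and how can inexact generative models still sample from the data manifold?*, arXiv:2508.07581.

[6] V. De Bortoli, *Convergence of denoising diffusion models under the manifold hypothesis*, Trans. Mach. Learn. Res. (2022).

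[7] A. Denker, J. Hertrich and S. Neumayer, *A stability benchmark of generative regularizers for inverse problems*, arXiv:2605.10076.

[8] B. Derrida, *Random-energy model: an exactly solvable model of disordered systems*, Phys. Rev. B 24 (1981).

[9] R. Gribonval, *Should penalized least squares regression be interpreted as maximum a posteriori estimation?*, IEEE Trans. Signal Process. 59 (2011).

[10] S. Hurault, *Convergent plug-and-play image restoration with annealed noise levels*, arXiv:2609.32393.

[11] F. Jia, Y. Huang, S.-H. Wang, C. Garcia-Cardona, A. L. Bertozzi and B. Wang, *Plug-and-play image restoration with flow matching: a continuous viewpoint*, arXiv:2512.04283.

[12] Y. Le Jan, *On isotropic Brownian motions*, Z. Wahrsch. Verw. Gebiete 70 (1985).

[13] S. Martin, A. Gagneux, P. Hagemann and G. Steidl, *PnP-Flow: plug-and-play image restoration with flow matching*, ICLR, 2025; arXiv:2410.02423.

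[14] T. Pock and S. Sabach, *Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems*, SIAM J. Imaging Sci. 9 (2016).

[15] A. Rényi, *On the theory of order statistics*, Acta Math. Acad. Sci. Hungar. 4 (1953).

[16] H. Sommerhoff and M. Moeller, *FlowADMM: plug-and-play ADMM with flow-based renoise-denoise priors*, arXiv:2605.08640.

[17] C. M. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist. 9 (1981).
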